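\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\RP}{\left[0,+\infty\right[}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\JJ}{\left]\chi_-,+\infty\right[}
\newcommand{\pinf}{{+\infty}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\ub}{\overline{\upsilon}}
\newcommand{\xb}{\overline{\xi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Proximity Operators of $\varphi$-Divergences:\\ A One-Sided Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $\varphi$-divergence can be minimized jointly in its two arguments by
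proximal algorithms once the proximity operator of a function of two real
variables is known. El Gheche, Chierchia, and Pesquet characterized this
operator by locating the minimizer of an auxiliary function between two
thresholds. We give a simpler proof of their theorem, in which the upper
threshold plays no part in finding the minimizer. Besides the vanishing of a
gradient, the proof consists of one inequality and the intermediate value
theorem. It involves no second derivative, no case distinction, and no
duality, and it is valid when $\varphi$ is only once differentiable. We also
show that the three conditions of the theorem amount to a comparison of the
two thresholds, and that the operator is a componentwise soft-thresholding
when they fail.
\end{abstract}

\section{Introduction}

The $\varphi$-divergences of Csisz\'ar \cite{Csiszar} and of Ali and Silvey
\cite{AliSilvey} compare two distributions through a convex function of
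their ratio. They are jointly convex, but they are usually nonsmooth at the
boundary of their domain. When both distributions are unknown, it is thus
natural to handle them through the proximity operator of Moreau
\cite{Moreau}. Two lines of work have addressed its computation.

\subsection{Information divergences}

The Kullback-Leibler and Jeffreys divergences were treated in \cite{ICASSP}.
For a general twice differentiable function $\varphi$, El Gheche, Chierchia,
and Pesquet \cite[Proposition~3.3]{ECP} determined when both components of
the proximity operator are positive, and expressed them through the minimizer
of a function $\psi$ of one variable. This is the main result of \cite{ECP},
and its proof is the closest earlier work. That proof introduces two
thresholds $\chi_-$ and $\chi_+$, deduces their order from the behavior of
$\psi'$ at each of them, and then finds a zero of $\psi'$ in between. The case
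of a vanishing component is dealt with in \cite{ECP} for six divergences, one
at a time.

\subsection{Other perspective functions}

Combettes and M\"uller \cite[Theorem~3.1]{CM} computed the proximity operator
of the perspective of a convex function $f$ on a Hilbert space when the
conjugate $f^*$ has an open domain. This assumption was removed by
Brice\~no-Arias and Vivar-Vargas \cite[Theorem~3.1]{BV}, and nonlinear
scalings were covered in \cite{BCS}. The dual problem of projecting onto an
epigraph is analyzed in \cite{FGH}. These results apply to a much wider class
of functions than the one considered here. However, they lead to equations
involving a conjugate function or a further proximity operator, and they do
not provide the description in terms of $\psi$, $\chi_-$, and $\chi_+$.

\subsection{Contributions}

We prove \cite[Proposition~3.3]{ECP} in full, under a weaker smoothness
assumption. From \cite{ECP} we borrow the notation and the idea of writing the
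optimality condition in terms of the ratio of the two variables. None of the
results of that paper is used.

The simplification comes from two observations. First, $\psi'$ grows at least
linearly to the right of $\chi_-$, so that the existence of a zero is decided
at $\chi_-$ alone. Second, at such a zero the two components of the candidate
solution are positive multiples of each other, so that the zero lies below
$\chi_+$ by itself. There is consequently no need to compute $\psi'$ at the
thresholds or to compare them beforehand.

As a complement, we obtain an expression of the proximity operator which holds
at every point of the plane and for every $\varphi$ in the class. To our
knowledge, it has not been stated in this form before.

\subsection{Organization}

Section~\ref{s:problem} sets up the problem and lists the standard facts on
which we rely. The proof is given in Section~\ref{s:main}, where it is also
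compared with the earlier ones. Section~\ref{s:complete} derives the complete
expression of the operator, which is applied to the usual divergences in
Section~\ref{s:examples}. Section~\ref{s:conclusion} contains some closing
comments.

\subsection{Notation}

We write $\Gamma_0(\RR^N)$ for the set of proper lower semicontinuous convex
functions from $\RR^N$ to $\left]-\infty,\pinf\right]$. For
$f\in\Gamma_0(\RR^N)$ and $x\in\RR^N$, $\prox_f(x)$ is the unique minimizer of
$f+\frac12\|\cdot-x\|^2$, where $\|\cdot\|$ is the Euclidean norm
\cite{Moreau}. Limits are taken in $[-\infty,\pinf]$. We set
$\inf\varnothing=\pinf$, $\sup\varnothing=-\infty$, and $[t]_+=\max\{t,0\}$,
so that $[-\infty]_+=0$.

\section{Problem formulation}\label{s:problem}

\subsection{Considered class of divergences}

Let $\varphi\colon\RR\to[0,\pinf]$ be a function in $\Gamma_0(\RR)$ which is
finite and differentiable on $\RPP$. The associated divergence between
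$p\in\RR^P$ and $q\in\RR^P$ is $D(p,q)=\sum_{i=1}^P\Phi(p^{(i)},q^{(i)})$,
where
\begin{equation}\label{e:Phi}
\Phi(\upsilon,\xi)=
\begin{cases}
\xi\,\varphi(\upsilon/\xi) & \text{if $\upsilon\ge0$ and $\xi>0$}\\
\upsilon\lim_{\tau\to\pinf}\varphi(\tau)/\tau
 & \text{if $\upsilon>0$ and $\xi=0$}\\
0 & \text{if $\upsilon=\xi=0$}\\
\pinf & \text{otherwise.}
\end{cases}
\end{equation}
This is the setting of \cite{ECP}, except that $\varphi''$ is not assumed to
exist. Each pair $(p^{(i)},q^{(i)})$ appears in a single term of $D$. Computing
the proximity operator of $\gamma D$ therefore amounts to solving $P$
instances of the following problem.

\begin{problem}\label{p:main}
Given $\gamma\in\RPP$ and $(\ub,\xb)\in\RR^2$, find
$\prox_{\gamma\Phi}(\ub,\xb)$, that is, the minimizer of
\begin{equation}
F\colon(\upsilon,\xi)\mapsto
\gamma\Phi(\upsilon,\xi)+\tfrac12(\upsilon-\ub)^2+\tfrac12(\xi-\xb)^2 .
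\end{equation}
\end{problem}

\subsection{Tools from convex analysis}

Three standard facts will be used.
\begin{enumerate}
\item[(F1)] The function $\Phi$, which is the closed perspective of the
restriction of $\varphi$ to $\RP$, belongs to $\Gamma_0(\RR^2)$
\cite[Proposition~9.42]{BC}. This is what makes Problem~\ref{p:main} well
posed.
\item[(F2)] A point at which a convex function is differentiable is a global
minimizer if and only if the gradient vanishes there.
\item[(F3)] The derivative of a differentiable convex function on an open
interval is nondecreasing and continuous
\cite[Theorem~24.1 and Corollary~25.5.1]{Rock}.
\end{enumerate}

\section{Main result}\label{s:main}

Fix the data of Problem~\ref{p:main} and set $a=\gamma^{-1}\ub$ and
$b=\gamma^{-1}\xb$. As in \cite{ECP}, define, for every $\zeta\in\RPP$,
\begin{gather}
\vartheta_-(\zeta)=\varphi'(\zeta^{-1}),\qquad
\vartheta_+(\zeta)=\varphi(\zeta^{-1})-\zeta^{-1}\varphi'(\zeta^{-1}),
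\label{e:theta}\\
\psi(\zeta)=\zeta\varphi(\zeta^{-1})-\Theta(\zeta)+\frac a2\zeta^2-b\zeta,
\end{gather}
where $\Theta$ is a primitive of $\zeta\mapsto\zeta\vartheta_-(\zeta)$ on
$\RPP$. With the abbreviations $u=a-\vartheta_-$ and $w=b-\vartheta_+$, the
two thresholds are
\begin{equation}\label{e:chi}
\chi_-=\inf\menge{\zeta\in\RPP}{u(\zeta)>0},\qquad
\chi_+=\sup\menge{\zeta\in\RPP}{w(\zeta)>0}.
\end{equation}
The function $\Phi$ is differentiable on $\RPP^2$ and the chain rule gives,
for every $(t,\zeta)\in\RPP^2$,
\begin{equation}\label{e:der}
\nabla\Phi(t,t\zeta)=\big(\vartheta_-(\zeta),\vartheta_+(\zeta)\big)
\qquad\text{and}\qquad
\psi'(\zeta)=\zeta u(\zeta)-w(\zeta).
\end{equation}

\begin{lemma}\label{l:growth}
The functions $u$, $w$, and $\psi'$ are continuous, $u$ is nondecreasing, $w$
is nonincreasing, and $u(\zeta)>0$ if and only if $\zeta>\chi_-$. If
$\chi_-\neq\pinf$, then $\psi'$ is strictly increasing on $\JJ$ and tends to
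$\pinf$ at $\pinf$.
\end{lemma}

\begin{proof}
Both $\varphi'$ and $\vartheta_+$ are derivatives of convex functions, namely
$\varphi$ and $\Phi(1,\cdot)$. The first sentence thus follows from (F3),
\eqref{e:chi}, and \eqref{e:der}. Whenever $\chi_-<\eta<\zeta$, we then have
\begin{equation}\label{e:key}
\psi'(\zeta)\;\ge\;\zeta u(\eta)-w(\eta)\;=\;\psi'(\eta)+(\zeta-\eta)\,u(\eta).
\end{equation}
Since $u(\eta)>0$, this proves the second sentence.
\end{proof}

We can now establish the theorem of El Gheche, Chierchia, and Pesquet.

\begin{proposition}\label{p:prox}
The point $\prox_{\gamma\Phi}(\ub,\xb)$ belongs to $\RPP^2$ if and only if
\begin{enumerate}
\item[\rm(i)] $\chi_-\neq\pinf$ and $\chi_+\neq-\infty$,
\item[\rm(ii)] $\lim_{\zeta\downarrow\chi_-}\psi'(\zeta)<0$,
\item[\rm(iii)] $\lim_{\zeta\to\chi_+}\psi'(\zeta)>0$.
\end{enumerate}
In this case, $\psi$ is strictly convex on $\JJ$, it has a unique minimizer
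$\widehat\zeta$ on this interval, $\widehat\zeta<\chi_+$, and
\begin{equation}\label{e:prox}
\prox_{\gamma\Phi}(\ub,\xb)=
\big(\ub-\gamma\vartheta_-(\widehat\zeta),\;
\xb-\gamma\vartheta_+(\widehat\zeta)\big).
\end{equation}
\end{proposition}

\begin{proof}
Write a generic point of $\RPP^2$ as $\gamma(t,t\zeta)$ with $t>0$ and
$\zeta>0$. By (F2) and \eqref{e:der}, it minimizes $F$ if and only if
$t=u(\zeta)$ and $t\zeta=w(\zeta)$, that is, $t=u(\zeta)$ and
$\psi'(\zeta)=0$. Since $u(\zeta)>0$ means $\zeta>\chi_-$, we obtain
\begin{equation}\label{e:equiv}
\prox_{\gamma\Phi}(\ub,\xb)\in\RPP^2
\quad\Leftrightarrow\quad
\text{$\psi'$ has a zero $\widehat\zeta$ in $\JJ$,}
\end{equation}
and the minimizer of $F$ is then
$\gamma\big(u(\widehat\zeta),w(\widehat\zeta)\big)$, which is \eqref{e:prox}.

If $\chi_-\neq\pinf$ and (ii) holds, then $\psi'$ takes a negative value on
$\JJ$. By Lemma~\ref{l:growth}, it is continuous and tends to $\pinf$. Hence,
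it has a zero in this interval.

Conversely, let $\widehat\zeta$ be such a zero. Then
$w(\widehat\zeta)=\widehat\zeta\,u(\widehat\zeta)>0$, and the continuity of
$w$ yields $\chi_-<\widehat\zeta<\chi_+$, whence (i). Since $\psi'$ is
strictly increasing on $\JJ$ and vanishes at $\widehat\zeta$, conditions (ii)
and (iii) hold, and $\psi$ is strictly convex on this interval with unique
minimizer $\widehat\zeta$.
\end{proof}

The proof of the theorem is complete at this point. Nothing in the next
sections is needed for it.

\begin{remark}
The assertions of \cite[Lemma~3.1]{ECP} are contained in the two statements
above. Compared with the proofs of that lemma and of
\cite[Proposition~3.3]{ECP}, the following steps have been removed.
\begin{enumerate}
\item[(a)] In \cite{ECP}, the zero is sought in
$\left]\chi_-,\chi_+\right[$, which must first be shown to be nonempty. This
requires describing the set where $w>0$, evaluating $\psi'$ at both
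thresholds, translating (ii) and (iii) into $\chi_-<\chi_+$, and setting apart
the cases $\chi_-=0$ and $\chi_+=\pinf$. This whole stage has no counterpart
here.
\item[(b)] In \cite{ECP}, the functions $\vartheta_-'$, $\vartheta_+'$, and
$\psi''$ are computed in terms of $\varphi''$. Here none of them is needed:
\eqref{e:key} provides both the uniqueness of the zero and the growth which
ensures its existence.
\item[(c)] In \cite{ECP}, the optimality system is worked through once for
each implication, with two positivity constraints. Here there is a single
constraint, $t>0$, and a single equivalence, \eqref{e:equiv}.
\end{enumerate}
\end{remark}

\begin{remark}
One could also start from \cite[Theorem~3.1]{BV}. Its proof uses the conjugate
of a perspective, the representation of a recession function as a support
function, the Fenchel-Young identity, and Moreau's decomposition. For
Proposition~\ref{p:prox}, this would only replace the gradient computation
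leading to \eqref{e:equiv}. One would still have to return to the variable
$\zeta$ and to study $\psi'$. The same is true of \cite[Theorem~3.1]{CM}.
\end{remark}

\section{Complete expression of the proximity operator}\label{s:complete}

It was noticed in \cite[Lemma~3.2]{ECP} that (ii) and (iii) reduce to
$\chi_-<\chi_+$ when both thresholds lie in $\RPP$. Otherwise, limits of
$\psi'$ had to be checked on each example. We show that these checks are never
necessary, and we determine the operator in the remaining case. The latter
part generalizes the thresholding arguments of \cite[Section~4]{ECP}.

\begin{proposition}\label{p:complete}
Conditions {\rm(i)--(iii)} hold if and only if $\chi_-<\chi_+$. Moreover,
\begin{equation}\label{e:complete}
\prox_{\gamma\Phi}(\ub,\xb)=
\begin{cases}
\big(\ub-\gamma\vartheta_-(\widehat\zeta),\;
\xb-\gamma\vartheta_+(\widehat\zeta)\big) & \text{if $\chi_-<\chi_+$}\\[1mm]
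\big([\ub-\gamma\Phi(1,0)]_+,\;[\xb-\gamma\Phi(0,1)]_+\big)
& \text{otherwise,}
\end{cases}
\end{equation}
where $\widehat\zeta$ is the only solution in $\JJ$ of
\begin{equation}\label{e:scalar}
\zeta\big(a-\vartheta_-(\zeta)\big)=b-\vartheta_+(\zeta).
\end{equation}
\end{proposition}

\begin{proof}
Under (i)--(iii), Proposition~\ref{p:prox} gives
$\chi_-<\widehat\zeta<\chi_+$. Conversely, assume that $\chi_-<\chi_+$. Then
$\chi_-\neq\pinf$ and there exists $\eta>\chi_-$ such that $w(\eta)>0$. On
$\left]\chi_-,\eta\right]$, we have $0<u\le u(\eta)$ and $w\ge w(\eta)$. Either
$\chi_-=0$ or, by continuity, $u(\chi_-)=0$. In both situations,
$\zeta u(\zeta)\to0$ as $\zeta\downarrow\chi_-$, so that
$\lim_{\zeta\downarrow\chi_-}\psi'(\zeta)\le-w(\eta)<0$. By
Lemma~\ref{l:growth}, $\psi'$ has exactly one zero in $\JJ$. Conditions
(i)--(iii) and the first line of \eqref{e:complete} now follow from
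\eqref{e:equiv} and Proposition~\ref{p:prox}.

Assume next that $\chi_-\ge\chi_+$. The minimizer of $F$ then lies in $\RP^2$
but not in $\RPP^2$, hence on one of the half-axes $\RP\times\{0\}$ and
$\{0\}\times\RP$. As $\Phi$ is positively homogeneous and vanishes at the
origin, the minimizers of $F$ on these half-axes are $(\gamma r,0)$ and
$(0,\gamma s)$, where
\begin{equation}
r=[a-\Phi(1,0)]_+\qquad\text{and}\qquad s=[b-\Phi(0,1)]_+ .
\end{equation}
The function $\varphi$ lies above its tangent at $\zeta^{-1}$, that is,
\begin{equation}
(\forall\zeta\in\RPP)(\forall\tau\in\RP)\qquad
\varphi(\tau)\ge\tau\vartheta_-(\zeta)+\vartheta_+(\zeta).
\end{equation}
Taking $\tau=0$ gives $\vartheta_+\le\Phi(0,1)$. Dividing by $\tau$ and letting
$\tau\to\pinf$ gives $\vartheta_-\le\Phi(1,0)$. If $r$ and $s$ were both
positive, $u$ and $w$ would thus be positive everywhere, and we would have
$\chi_-=0<\chi_+$. Therefore $r=0$ or $s=0$. The minimum of $F$ on one of the
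half-axes is then attained at the origin, which also belongs to the other one.
The minimizer on their union is consequently $\gamma(r,s)$.
\end{proof}

\section{Examples}\label{s:examples}

The six operators of \cite[Section~4]{ECP} now follow by substitution.
Table~\ref{t:theta} lists the functions \eqref{e:theta}, and hence the
equation \eqref{e:scalar}. Solving the inequalities $\vartheta_-(\zeta)<a$ and
$\vartheta_+(\zeta)<b$ gives the thresholds in Table~\ref{t:chi}. There, a
negative power of $0$ stands for $\pinf$, and $W$ is the Lambert function,
i.e., the inverse of $t\mapsto te^t$ on $\RPP$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Generators and associated functions $\vartheta_-$ and $\vartheta_+$.}
\label{t:theta}
\begin{tabular}{llll}
\toprule
Divergence & $\varphi(\tau)$, $\tau>0$ & $\vartheta_-(\zeta)$
 & $\vartheta_+(\zeta)$\\
\midrule
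Kullback-Leibler & $\tau\ln\tau-\tau+1$ & $-\ln\zeta$ & $1-\zeta^{-1}$\\
Jeffreys & $(\tau-1)\ln\tau$ & $1-\zeta-\ln\zeta$ & $1-\zeta^{-1}+\ln\zeta$\\
Hellinger & $(\sqrt\tau-1)^2$ & $1-\zeta^{1/2}$ & $1-\zeta^{-1/2}$\\
Chi square & $(\tau-1)^2$ & $2(\zeta^{-1}-1)$ & $1-\zeta^{-2}$\\
R\'enyi, $\alpha>1$ & $\tau^\alpha$ & $\alpha\zeta^{1-\alpha}$
 & $(1-\alpha)\zeta^{-\alpha}$\\
$\mathrm I_\alpha$, $0<\alpha<1$ & $1-\alpha+\alpha\tau-\tau^\alpha$
 & $\alpha(1-\zeta^{1-\alpha})$ & $(1-\alpha)(1-\zeta^{-\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\caption{Quantities appearing in \eqref{e:complete}, with
$a=\gamma^{-1}\ub$ and $b=\gamma^{-1}\xb$.}
\label{t:chi}
\begin{tabular}{lllcc}
\toprule
Divergence & $\chi_-$ & $\chi_+$ & $\Phi(1,0)$ & $\Phi(0,1)$\\
\midrule
Kullback-Leibler & $e^{-a}$ & $[1-b]_+^{-1}$ & $\pinf$ & $1$\\
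Jeffreys & $W(e^{1-a})$ & $1/W(e^{1-b})$ & $\pinf$ & $\pinf$\\
Hellinger & $[1-a]_+^{2}$ & $[1-b]_+^{-2}$ & $1$ & $1$\\
Chi square & $[1+a/2]_+^{-1}$ & $[1-b]_+^{-1/2}$ & $\pinf$ & $1$\\
R\'enyi & $[a/\alpha]_+^{1/(1-\alpha)}$ & $[b/(1-\alpha)]_+^{-1/\alpha}$
 & $\pinf$ & $0$\\
$\mathrm I_\alpha$ & $[1-a/\alpha]_+^{1/(1-\alpha)}$
 & $[1-b/(1-\alpha)]_+^{-1/\alpha}$ & $\alpha$ & $1-\alpha$\\
\bottomrule
\end{tabular}
\end{table}

When $\chi_-\ge\chi_+$, formula \eqref{e:complete} returns
$(0,[\xb-\gamma]_+)$ for the Chi square divergence and $(0,[\xb]_+)$ for the
R\'enyi one. In the four other rows, this inequality forces $a<\Phi(1,0)$ and
$b<\Phi(0,1)$, and the formula returns $(0,0)$. These values agree with those
found in \cite{ECP}.

\section{Conclusion}\label{s:conclusion}

We have derived the characterization of the proximity operator of a
$\varphi$-divergence given in \cite{ECP} from the optimality condition and the
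single inequality \eqref{e:key}. The upper threshold is not needed to find the
solution, and neither is the second derivative of $\varphi$. A short
additional argument has led to \eqref{e:complete}, so that treating a new
divergence only requires computing one more row in each of the above tables.

\end{document}
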